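\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Hone}{{\cal H}_1}

\title{\LARGE \bf A Direct Stability Proof for Output Feedback Control\\ of the One-Phase Stefan Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of the output feedback theorem of Koga, Diagne and Krstic for the one-phase Stefan problem. Under their restrictions on the initial data, the observer gain and the setpoint, classical solutions respect the physical constraints, and the interface error and the $\Hone$-norms of the temperature and estimation errors decay exponentially. The original proof uses two backstepping transformations, their explicit inverses, and a Lyapunov functional with an interface-dependent weight. We keep only the transformation that defines the observer gain. The closed loop is treated as a cascade of a heat equation, a scalar linear equation for the heat flux, and a second heat equation. One sign lemma and one energy lemma serve for both heat equations. Under the same restrictions, the argument gives every decay rate below an explicit threshold, which no global solution exceeds.
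\end{abstract}

\section{INTRODUCTION}
Melting and solidification are governed by heat conduction in a region whose extent is itself unknown. In the one-phase Stefan problem \cite{Gupta03}, the temperature of the liquid solves the heat equation, and the liquid-solid interface advances at a speed proportional to the heat flux that reaches it. A controller acting at the fixed end has to bring the interface to a setpoint without cooling the liquid below its melting point.

Petrus, Bentsman and Thomas \cite{Petrus12} obtained asymptotic convergence by feeding back the enthalpy. Koga, Diagne, Tang and Krstic \cite{KDTK16} proved exponential stability in the $\Hone$-norm under state feedback by a backstepping transformation. Koga, Diagne and Krstic \cite{KDK16} then added an observer that measures only the interface, and in \cite{KDK19} they allowed more general initial estimates. For sampled-data state feedback, Koga, Karafyllis and Krstic \cite{KKK19} observed that the closed loop is the plant driven by an explicit decaying flux. Their stability proof still transforms the plant, as does the recent work \cite{KK26} on tracking with second-order interface dynamics.

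In this paper, the main theorem of \cite{KDK16} is proved, in the more general form of \cite{KDK19}, without transforming the plant or its estimate. We take the heat flux as a state in place of the interface error, and we integrate the energy of the temperature up to the setpoint instead of the interface. The motion of the interface then contributes a single term, which is nonpositive. As a result, the controller transformation, its inverse, its nonlinear target system and the weight in the Lyapunov functional are no longer needed. We also do without the explicit inverse kernel of the observer and without Hopf's lemma.

Several ingredients come from earlier work, and we prove them again here. The observer transformation, the differential equation for the flux, and the order in which the signs are established are those of \cite{KDK16}. Backstepping observers of this type go back to \cite{SK05}. Our energy identity adapts the usual one for Stefan problems; see \cite{GST01} and, for a version with a boundary term, \cite[Lemma 2.1]{AI25}. Subtracting the boundary value from the gradient is a standard device, applied to a backstepping target system in \cite{KBK19}.

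Section \ref{model} introduces the model, Section \ref{review} reviews the design of \cite{KDK16}, and Section \ref{main} states the theorem. The proof occupies Sections \ref{transformation}--\ref{stability}, which treat the estimation error, the physical constraints and the decay in turn. Section \ref{conclusion} concludes.

\section{Description of the Physical Process}\label{model}
The liquid occupies $[0,s(t)]$ and has temperature $T(x,t)$. With the melting temperature $T_m$, the heat input $q_c$, and constants $\alpha,\beta,k>0$, the plant is
\begin{align}
T_t&=\alpha T_{xx},\qquad 0<x<s(t),\label{plant1}\\
-kT_x(0,t)&=q_c(t),\qquad T(s(t),t)=T_m,\\
\dot s(t)&=-\beta T_x(s(t),t).\label{plant3}
\end{align}
The initial values $s_0>0$ and $T_0$ satisfy, for some $H>0$,
\begin{equation}\label{initial}
0\le T_0(x)-T_m\le H(s_0-x).
\end{equation}

We write $\|\cdot\|$ for the norm of ${\cal L}_2(0,s(t))$ and set $\|v\|_{\Hone}^2=\|v\|^2+\|v_x\|^2$. The time argument is often omitted, so that $v_x(s)$ means $v_x(s(t),t)$. We use Wirtinger's inequality \cite[Ch.~VII]{HLP}: if $g\in\Hone(0,s)$ vanishes at one endpoint, then
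\begin{equation}\label{wirtinger}
\|g\|\le\frac{2s}{\pi}\|g_x\|.
\end{equation}

Throughout, $0<t^*\le\infty$, and $s$ is positive, continuous on $[0,t^*)$ and $C^1$ on $(0,t^*)$. A function $v$ with $v(s(t),t)=0$ is extended by zero to $x>s(t)$. We call such a function \emph{regular} if $v,v_x,v_{xx},v_t$ are continuous on $\{0\le x\le s(t),\ 0<t<t^*\}$ and $v(\cdot,t)\to v(\cdot,0)$ in $\Hone(0,\infty)$ as $t\to0$.

Both partial differential equations of the closed loop will be brought to the form
\begin{equation}\label{heat}
v_t=\alpha v_{xx},\quad v_x(0,t)=-f(t),\quad v(s(t),t)=0.
\end{equation}
The first fact we need is the weak maximum principle, with its standard proof by truncation. It assumes nothing about the sign of $\dot s$.

\begin{lem}\label{sign}
Let $v$ be a regular solution of \eqref{heat} with $f\ge0$ and $v(\cdot,0)\ge0$. Then $v\ge0$ and $v_x(s)\le0$ for $t>0$.
\end{lem}
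\begin{proof}
For $v^-=\min\{v,0\}$, integration by parts gives
\[
\frac12\frac{d}{dt}\|v^-\|^2=\alpha f\,v^-(0)-\alpha\|(v^-)_x\|^2\le0 .
\]
Since $v^-$ vanishes initially, it vanishes for all $t$. Then $v\ge0=v(s)$ implies $v_x(s)\le0$.
\end{proof}

\section{Output Feedback Control}\label{review}
Fix gains $c,\lambda>0$ and a setpoint $s_r$, and put $\mu=\lambda/\alpha$. With the measurement $Y(t)=s(t)$, the observer of \cite{KDK16} is
\begin{align}
\hat T_t&=\alpha\hat T_{xx}+\alpha P(x,s)\Big(\frac{\dot s}{\beta}+\hat T_x(s)\Big),\label{obs1}\\
-k\hat T_x(0)&=q_c,\qquad \hat T(s)=T_m,\label{obs2}
\end{align}
where, with $I_1$ the modified Bessel function,
\begin{equation}\label{kernel}
P(x,y)=\mu y\,\frac{I_1\big(\sqrt{\mu(y^2-x^2)}\big)}{\sqrt{\mu(y^2-x^2)}} .
\end{equation}
The gain called $P_1$ in \cite{KDK16} is $-\alpha P$. The control law is
\begin{equation}\label{control}
q_c=-ck\Big(\frac1\alpha\int_0^{s}(\hat T-T_m)\,dx+\frac{s-s_r}{\beta}\Big).
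\end{equation}

The analysis in \cite{KDK16} applies one transformation to $T-\hat T$ and another to the pair $(\hat T-T_m,\,s-s_r)$. The second target system contains the product $\dot s\,(s-s_r)$ and a distributed forcing by the estimation error. Estimating these terms gives $\dot V\le-bV+a\dot sV$. Decay is then obtained for $Ve^{-as}$ and carried back through both inverse transformations. Section \ref{stability} replaces this argument.

\section{Problem Statement and Main Result}\label{main}
By a \emph{classical solution} of the closed loop we mean a solution of \eqref{plant1}--\eqref{plant3}, \eqref{obs1}--\eqref{control} on $[0,t^*)$ for which $T-T_m$ and $\hat T-T_m$ are regular. As in \cite{KDK16}, the problem is to estimate such solutions, and their construction is not discussed. Stability is measured by
\[
\Phi(t)=\|T-\hat T\|_{\Hone}^2+\|T-T_m\|_{\Hone}^2+(s(t)-s_r)^2 .
\]

\begin{thm}\label{theorem}
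Assume \eqref{initial}. Suppose that, for some $\hat H_u\ge\hat H_l>H$, the initial estimate $\hat T_0$, the observer gain and the setpoint satisfy
\begin{gather}
\hat H_l(s_0-x)\le\hat T_0(x)-T_m\le\hat H_u(s_0-x),\label{r1}\\
0<\lambda<\frac{4\alpha}{s_0^2}\,\frac{\hat H_l-H}{\hat H_u},\label{r2}\\
s_r>s_0+\frac{\beta s_0^2}{2\alpha}\hat H_u.\label{r3}
\end{gather}
Let $c>0$, and let
\begin{equation}\label{rate}
0<b<2\min\{c,\gamma\},\qquad\gamma:=\frac{\pi^2\alpha}{4s_r^2}.
\end{equation}
Then there is a constant $M$, depending only on $\alpha,\beta,c,\lambda,s_r,b$, such that every classical solution satisfies, for $0<t<t^*$,
\begin{gather}
q_c>0,\quad T\ge T_m,\quad\dot s\ge0,\quad s<s_r,\label{constraints}\\
\Phi(t)\le Me^{-bt}\Phi(0).\label{decay}
\end{gather}
\end{thm}

The case $\hat H_l=\hat H_u=\hat H$ gives \cite[Theorem 3]{KDK16}, and the general case gives \cite[Theorem 4]{KDK19}. Those statements also assume that the initial data are compatible with the control law, which our estimates do not use. The range \eqref{rate} contains the rate $\min\{\alpha/(8s_r^2),c,2\lambda\}$ found in \cite{KDK16}.

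The proof is written in the variables
\[
u=T-T_m,\qquad\eta=\hat T-T,\qquad h=q_c/k .
\]
Thus $u$ solves \eqref{heat} with $f=h$, and $\dot s=-\beta u_x(s)$. The observer and the control law become
\begin{gather}
\eta_t=\alpha\eta_{xx}+\alpha P(x,s)\eta_x(s),\quad\eta_x(0)=\eta(s)=0,\label{error}\\
\frac{s_r-s}{\beta}=\frac hc+\frac1\alpha\int_0^s(u+\eta)\,dx.\label{balance}
\end{gather}

\section{Backstepping Transformation of the Estimation Error}\label{transformation}
\subsection{The Kernel}
Let $F(z)=\sum_{n\ge0}z^n/(n!)^2$ and $z=\mu(y^2-x^2)/4$. The power series of $I_1$ turns \eqref{kernel} into
\begin{equation}\label{series}
P(x,y)=\partial_y\big[F(z)\big]=\frac{\mu y}{2}\sum_{n\ge0}\frac{z^n}{n!\,(n+1)!}.
\end{equation}
Hence $P$ is entire, and $P\ge0$ for $0\le x\le y$. Since $(\partial_y^2-\partial_x^2)[F(z)]=\mu(zF''+F')=\mu F$, we have
\begin{equation}\label{kerneleq}
P_{yy}-P_{xx}=\mu P,\ \ P(x,x)=\frac{\mu x}{2},\ \ P_x(0,y)=0 .
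\end{equation}

Define the Volterra operator
\[
(Kg)(x)=\int_x^sP(x,y)g(y)\,dy .
\]
It maps nonnegative functions to nonnegative functions. The kernel of $K^n$ is entire and independent of $s$. If $|P|\le N$ for complex $|x|,|y|\le r$, then by induction this kernel is bounded there by $N^n|y-x|^{n-1}/(n-1)!$. Therefore
\begin{equation}\label{neumann}
(I+K)^{-1}=\sum_{n\ge0}(-K)^n=\sum_{n\ge0}K^{2n}(I-K)
\end{equation}
is, like $I+K$, the identity plus a Volterra operator with a smooth kernel independent of $s$. By Leibniz's rule, both operators preserve regularity and are bounded on $\Hone(0,s)$, uniformly for $s\le s_r$.

\subsection{Observer Target System}
\begin{lem}\label{target}
Let $w=(I+K)^{-1}\eta$. Then $w_x(s)=\eta_x(s)$, and $e^{\lambda t}w$ is a regular solution of \eqref{heat} with $f=0$.
\end{lem}
\begin{proof}
We have $\eta=w+Kw$, so $w(s)=0$ and
\[
\eta_x=w_x-\frac{\mu x}{2}w+\int_x^sP_x\,w\,dy .
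\]
This gives $w_x(0)=\eta_x(0)=0$ and $w_x(s)=\eta_x(s)$. Differentiating twice in the first line below, and integrating by parts twice in the second, we get
\begin{align*}
(Kw)_{xx}={}&-\frac\mu2w-\frac{\mu x}{2}w_x-P_x(x,x)w+\int_x^sP_{xx}w\,dy,\\
K(w_{xx})={}&P(x,s)w_x(s)-\frac{\mu x}{2}w_x+P_y(x,x)w\\
&+\int_x^sP_{yy}w\,dy .
\end{align*}
Subtract, and use \eqref{kerneleq} and its consequence $(P_x+P_y)(x,x)=\mu/2$. The result is
\[
\eta_{xx}+P(x,s)\eta_x(s)=(I+K)(w_{xx}-\mu w).
\]
Also $\eta_t=(I+K)w_t$, because $w(s)=0$. As $I+K$ is invertible, \eqref{error} yields $w_t=\alpha w_{xx}-\lambda w$.
\end{proof}

\section{Physical Constraints}\label{physical}
The equations for $u$ and $\eta$, with $\eta_x(s)=w_x(s)$, give
\begin{align*}
\frac1\alpha\frac{d}{dt}\int_0^su\,dx&=h-\frac{\dot s}{\beta},\\
\frac1\alpha\frac{d}{dt}\int_0^s\eta\,dx&=\Big(1+\int_0^sP(x,s)\,dx\Big)w_x(s).
\end{align*}
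By \eqref{balance}, $h$ is continuous on $[0,t^*)$ and $C^1$ for $t>0$, with
\begin{equation}\label{flux}
\dot h+ch=-c\Big(1+\int_0^sP(x,s)\,dx\Big)w_x(s).
\end{equation}
Along a given solution, then, $w$ drives $h$ and $h$ drives $u$. Positivity passes down this cascade.

\begin{prop}\label{prop}
Under \eqref{initial} and \eqref{r1}--\eqref{r3}, every classical solution satisfies \eqref{constraints}.
\end{prop}
\begin{proof}
Write $\eta_0=\eta(\cdot,0)$. By \eqref{initial} and \eqref{r1},
\[
(\hat H_l-H)(s_0-x)\le\eta_0(x)\le\hat H_u(s_0-x).
\]
For $0\le x\le y\le s_0$, condition \eqref{r2} gives $0\le z\le1$. The sum in \eqref{series} is then at most $e-1<2$. Using \eqref{r2} again,
\[
P(x,y)\eta_0(y)\le\mu\hat H_u\,y(s_0-y)\le\frac{\mu s_0^2}{4}\hat H_u\le\hat H_l-H .
\]
Integration over $x\le y\le s_0$ shows that $K\eta_0\le\eta_0$. The last series in \eqref{neumann} now gives $w(\cdot,0)\ge0$.

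By Lemma \ref{sign} applied to $e^{\lambda t}w$, we have $w\ge0$ and $w_x(s)\le0$. Hence $\eta=w+Kw\ge0$, and $\dot h\ge-ch$ by \eqref{flux}. Moreover, \eqref{balance}, \eqref{r1} and \eqref{r3} give $h(0)>0$, so
\begin{equation}\label{lower}
h(t)\ge h(0)e^{-ct}>0 .
\end{equation}
By Lemma \ref{sign} applied to $u$, we have $u\ge0$ and $\dot s=-\beta u_x(s)\ge0$. The right side of \eqref{balance} is therefore positive, which means that $s<s_r$.
\end{proof}

\section{Lyapunov Stability}\label{stability}
\subsection{An Energy Estimate on the Moving Domain}
The following energy is integrated up to $s_r$, with $v$ extended by zero.

\begin{lem}\label{energy}
Let $\dot s\ge0$ and $s\le s_r$, and let $v$ be a regular solution of \eqref{heat} with $f\in C^1(0,t^*)$. Then
\[
E=\int_0^{s_r}(v_x+f)^2dx=\|v_x+f\|^2+(s_r-s)f^2
\]
satisfies, for $t>0$,
\begin{align}
\gamma E&\le\alpha\|v_{xx}\|^2+\gamma s_rf^2,\label{E1}\\
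\dot E&\le-2\alpha\|v_{xx}\|^2+2|\dot f|\sqrt{s_rE}.\label{E2}
\end{align}
\end{lem}
\begin{proof}
The function $v_x+f$ vanishes at $x=0$, so \eqref{E1} follows from \eqref{wirtinger}.

Inside the domain, $v$ is smooth because it solves the heat equation, and $(v_x^2)_t=2(v_xv_t)_x-2\alpha v_{xx}^2$. Integrate this identity over $\delta<x<s(t)-\delta$ and a compact time interval in $(0,t^*)$, and let $\delta\to0$. Since $v(s)=0$ implies $v_t(s)=-\dot s\,v_x(s)$, we obtain
\[
\frac{d}{dt}\|v_x\|^2=-2\alpha\|v_{xx}\|^2-\dot s\,v_x(s)^2+2fv_t(0).
\]
Expanding the square gives $E=\|v_x\|^2-2fv(0)+s_rf^2$. Consequently
\[
\dot E=-2\alpha\|v_{xx}\|^2-\dot s\,v_x(s)^2+2\dot f\,\big(s_rf-v(0)\big).
\]
The middle term is nonpositive. Finally, $s_rf-v(0)=\int_0^{s_r}(v_x+f)\,dx$ has modulus at most $\sqrt{s_rE}$ by the Cauchy--Schwarz inequality.
\end{proof}

Had we integrated only up to $s$, the derivative would contain the term $\dot sf^2$, which has the wrong sign. The contribution of the interval $[s,s_r]$ cancels it exactly. This is why no weight $e^{-as}$ is needed.

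\subsection{Proof of Theorem \ref{theorem}}
Proposition \ref{prop} gives \eqref{constraints}, so Lemma \ref{energy} is available. Put $\varepsilon=2\min\{c,\gamma\}-b>0$. All constants below are positive and depend only on $\alpha,\beta,c,\lambda,s_r,b$. We derive one inequality for each member of the cascade.

\emph{Estimation error.} Let $Z=\|w_x\|^2$ and $D=\|w_{xx}\|^2$. Lemma \ref{energy} with $v=e^{\lambda t}w$ and $f=0$ gives
\begin{equation}\label{Z0}
\gamma Z\le\alpha D,\qquad\dot Z\le-2\alpha D-2\lambda Z .
\end{equation}
Since $b\le2\gamma-\varepsilon$, it follows that
\begin{equation}\label{one}
\dot Z+bZ\le-\frac{\varepsilon\alpha}{\gamma}D .
\end{equation}

\emph{Heat flux.} Since $w_x(0)=0$, we have $w_x(s)^2\le s_rD$. Thus \eqref{flux} gives $|\dot h+ch|\le C_0\sqrt D$. By Young's inequality and $b\le2c-\varepsilon$,
\begin{equation}\label{two}
\frac{d}{dt}h^2+bh^2\le-\frac\varepsilon2h^2+C_1D .
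\end{equation}

\emph{Temperature.} Let $E$ be the energy of Lemma \ref{energy} for $v=u$ and $f=h$. Combine \eqref{E1} and \eqref{E2} with $2|\dot h|\sqrt{s_rE}\le\varepsilon E+s_r\dot h^2/\varepsilon$ to get
\begin{equation}\label{three}
\dot E+bE\le2\gamma s_rh^2+\frac{s_r}{\varepsilon}\dot h^2\le C_2(h^2+D).
\end{equation}

Now choose $A=2C_2/\varepsilon$ and $B=\gamma(C_2+AC_1)/(\varepsilon\alpha)$, and define
\[
V=E+Ah^2+BZ .
\]
Adding \eqref{three}, $A$ times \eqref{two}, and $B$ times \eqref{one} gives $\dot V+bV\le0$. By regularity, $V$ is continuous at $t=0$. Hence $V(t)\le e^{-bt}V(0)$.

It remains to compare $V$ with $\Phi$. Write $\asymp$ for two-sided bounds with constants as above. The triangle inequality gives $\big|\sqrt E-\|u_x\|\big|\le\sqrt{s_r}\,h$. Together with \eqref{wirtinger} and the boundedness of $(I+K)^{\pm1}$, this shows that
\begin{align*}
V&\asymp\|u_x\|^2+\|w_x\|^2+h^2\\
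&\asymp\|u\|_{\Hone}^2+\|\eta\|_{\Hone}^2+h^2 .
\end{align*}
By \eqref{balance}, the numbers $h/c$ and $(s_r-s)/\beta$ differ by at most $\sqrt{s_r}\,(\|u\|+\|\eta\|)/\alpha$. So $V\asymp\Phi$, and \eqref{decay} follows. \hfill$\blacksquare$

\subsection{Two Consequences}
\begin{remark}
The observer theorem \cite[Theorem 2]{KDK16} is contained in the argument. Assume \eqref{initial}, take any $\lambda>0$ and any initial estimate, and let the input be any for which $q_c\ge0$, $s\le s_r$, and $u,\eta$ are regular. Lemma \ref{sign} gives $\dot s\ge0$, and Lemma \ref{target} does not use the control law. So \eqref{Z0} holds, and $\|T-\hat T\|_{\Hone}^2\asymp Z\le e^{-2(\gamma+\lambda)t}Z(0)$.
\end{remark}

\begin{remark}
Under \eqref{initial} and \eqref{r1}--\eqref{r3}, no classical solution with $t^*=\infty$ satisfies \eqref{decay} with $b>2\min\{c,\gamma\}$. Indeed, $h^2$ is bounded by a multiple of $\Phi$, so \eqref{lower} forces $b\le2c$. Next, fix $t_1>0$ and put $\sigma=s(t_1)$ and $\omega=\pi/(2\sigma)$. For $t\ge t_1$, the moment $m=\int_0^\sigma u\cos(\omega x)\,dx\ge0$ satisfies
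\[
\dot m+\alpha\omega^2m=\alpha h+\alpha\omega\,u(\sigma,t)>0 .
\]
Thus $e^{\alpha\omega^2t}m$ is strictly increasing, and $m^2\le s_r\Phi$ forces $b\le2\alpha\omega^2$. As $t_1\to\infty$ we have $\sigma\to s_r$, which gives $b\le2\gamma$.
\end{remark}

\section{Conclusions}\label{conclusion}
For classical solutions, and under the restrictions of \cite{KDK16,KDK19}, the output feedback theorem follows from two elementary facts about the heat equation \eqref{heat}. Each is used once for the estimation error and once for the temperature, and the scalar equation \eqref{flux} links the two uses. Backstepping enters only through the observer gain. The proof also shows that, within these restrictions, the exponential decay rate of the closed loop is set by the control gain and by diffusion across $[0,s_r]$, and does not depend on the observer gain.

\end{document}
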